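\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\kmin}{\kappa_{\min}}
\newcommand{\kmax}{\kappa_{\max}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\Cc}{\mathcal C_{\beta,\gamma}}
\newcommand{\Fp}{\mathcal F_{\beta,R}(p)}
\newcommand{\Risk}{\mathfrak M(n,d,\Cc)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Imag}{Im}

\title{A Short Proof of the Minimax Rates for Additive Regression\\
under Unknown Dependent Designs}
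\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferrere, Gamboa and Loubes determined the minimax prediction risk of additive
regression in growing dimension $d$ under an unknown dependent design. In their
model, the marginal densities have H\"older smoothness $\gamma$ and the
density-weighted components have Sobolev smoothness $\beta$. The rate is
$d\,n^{-2\alpha/(2\alpha+1)}$ with $\alpha=\min\{\beta,\gamma\}$. We give a short
proof of this theorem for all $\beta,\gamma>0$. The upper bound comes from one pass
of stochastic gradient descent and a telescoping sum, with no random matrices and no
concentration inequality. The lower bound uses a Salem--Zygmund product, which gives
a joint density with exactly prescribed marginals and dimension-free bounds. The only
statistical result we quote is Assouad's lemma. The proof also covers known marginals
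and component recovery, and it removes a logarithm from the condition on $d$.
\end{abstract}

\section{Introduction}

When a regression function is a sum of smooth univariate components, it can be
estimated at a one-dimensional rate \citep{stone1985}. \citet{fgl2026} asked what
becomes of this rate when smoothness is required of each component \emph{multiplied
by an unknown marginal density}. This paper gives a simpler proof of their answer.

The data are $n$ independent pairs $(\bX_i,Y_i)$ with
\begin{equation}\label{eq:model}
  Y_i=f(\bX_i)+\xi_i,\qquad f(\bx)=\sum_{j=1}^d f_j(x_j).
\end{equation}
Each $\bX_i$ has law $P$ on $[0,1]^d$, with density $p$ and marginal densities
$p_1,\dots,p_d$. The noise $\xi_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is
independent of $\bX_i$. In the coupled class $\Cc$, defined in
Section~\ref{sec:prelim}, $p$ lies between two positive constants, each $p_j$ is
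$\gamma$-H\"older, and each $p_jf_j$ is a mean-zero function in a Sobolev ball of
order $\beta$. Write
\[
  r_\alpha\coloneqq n^{-\frac{2\alpha}{2\alpha+1}}\qquad(\alpha>0).
\]
The main result of \citet[Theorems 4.4, 4.7 and 4.9]{fgl2026} is that the minimax
risk in squared $L^2(P)$ loss satisfies
\begin{align}
  \Risk&\lesssim d\,r_\beta+d\,r_\gamma
     &&\text{if } d\,r_\beta\log n\to0,\label{eq:U}\\
  \Risk&\gtrsim d\,r_\beta
     &&\text{for all } n,d,\label{eq:L1}\\
  \Risk&\gtrsim d\,r_\gamma
     &&\text{if } \gamma<\beta \text{ and } d\,r_\gamma\to0.\label{eq:L2}
\end{align}

\paragraph{Contributions.}
We prove \eqref{eq:U}--\eqref{eq:L2} in Theorems~\ref{thm:upper}, \ref{thm:smooth}
and~\ref{thm:rough}, with the two growth conditions weakened to $d\,r_\beta\le1$ and
$d\,r_\gamma\le1$. The simplification comes from replacing the central step on each
side.

The original proof of \eqref{eq:U} fits least squares, discards the fit when the
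empirical Gram matrix has a small eigenvalue, and bounds the bias, the variance and
the cost of discarding separately. The last bound rests on the matrix Chernoff
inequality \citep{tropp2015}. We use a stochastic gradient estimator instead.
Expanding one square gives a scalar recursion for its risk, and this recursion
telescopes. There is no exceptional event to control, which is why the logarithm
disappears. The resulting Theorem~\ref{thm:weights} holds for any bounded guess of
the marginals, so it treats known and unknown marginals together.

The original proof of \eqref{eq:L2} uses the densities
$1+\varepsilon\sin(\sum_ju_j(x_j))$. Their marginals are attenuated, nonlinear
functions of the perturbations $u_j$. The proof therefore uses antisymmetric bumps, a
lower bound on the attenuation, and H\"older estimates for $\sin u_j$. It then builds
a smooth numerator with a plateau, in order to write the regression functions as an
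exact orthogonal hypercube. We use instead
\[
  p(\bx)=1+\varepsilon\Imag\prod_{j=1}^d\bigl(1+\mathrm i\,u_j(x_j)\bigr),
\]
whose marginals are exactly $1+\varepsilon u_j$ for any mean-zero $u_j$. Our
numerator is a single cosine, and the separation of the alternatives follows from the
Cauchy--Schwarz inequality. None of the auxiliary steps just listed is needed.

The known-marginal rates and the component bound of
\citet[Theorems 3.1, 3.2 and 4.6]{fgl2026} are obtained along the way
(Theorems~\ref{thm:weights}, \ref{thm:known-lower} and~\ref{thm:components}).

\paragraph{Related work.}
The closest work is \citet{fgl2026}, which contains the only earlier proof of
\eqref{eq:U}--\eqref{eq:L2} that we know. We keep several of its ideas and reprove
what we use. For the upper bound, these are sample splitting, clipped density
estimates controlled in pointwise risk, and a weighted trigonometric space with an
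intercept, analysed under Lebesgue measure. In particular, Lemmas~\ref{lem:var}
and~\ref{lem:space} are condensed forms of estimates found there. For the lower
bounds, we keep Assouad's method and the idea of perturbing $p_j$ while holding
$p_jf_j$ fixed. The non-asymptotic form of Theorem~\ref{thm:rough} also appears in
the appendix of that paper.

Scalar recursions for stochastic approximation go back to \citet{robbins1951} and
\citet{chung1954}. \citet{zhang2022} ran stochastic gradient descent on growing
sieves. \citet{chen2024} proved that such a scheme attains the rate $d\,r_\beta$,
with no logarithm in the dimension condition, for additive Sobolev classes in a fixed
bounded orthonormal basis. Our truncation schedule and our recursive analysis follow
theirs. We adapt them to density-weighted spaces, and replace their three training
stages by one formula and one telescoping sum.

The complex product above is a variant of the Riesz product due to
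\citet{salem1947a,salem1947b}. In harmonic analysis it produces bounded functions
with prescribed square-summable lacunary or Rademacher coefficients; see
\citet[Section 4]{blei2014}. Our only addition is to use it to prescribe the
marginals of a design.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The symbols $\int$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and
$\Var(v)\coloneqq\|v-\int v\|^2$ always refer to \emph{Lebesgue} measure, on $[0,1]$
or $[0,1]^d$. A subscript $P$ marks the norm and inner product of $L^2(P)$. For
$m\ge1$, let $\phi_{2m-1}(x)=\sqrt2\cos(2\pi mx)$ and
$\phi_{2m}(x)=\sqrt2\sin(2\pi mx)$. The Hamming distance is denoted by $\rho$.
Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\sigma$ and on
the class parameters $\beta,R,\gamma,L,\kmin,\kmax$ introduced below. In
Section~\ref{sec:known} they do not depend on $\gamma$ or $L$.

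\subsection{Geometry of additive components}

Fix $0<\kmin\le1\le\kmax<\infty$, independent of $n$ and $d$. A \emph{weight} is a
measurable function $q:[0,1]\to[\kmin,\kmax]$. It need not integrate to one.

\begin{assumption}\label{ass:bounded}
The joint density satisfies $\kmin\le p\le\kmax$.
\end{assumption}

Under this assumption every $p_j$ is a weight, and
\begin{equation}\label{eq:equiv}
  \kmin\|v\|^2\le\|v\|_P^2\le\kmax\|v\|^2 .
\end{equation}
We may therefore measure all errors under Lebesgue measure, where the coordinates are
independent. The next lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:var}
\emph{(i)} If $v(\bx)=c+\sum_jv_j(x_j)$ with $v_j\in L^2[0,1]$, then
$\|v\|^2=(\int v)^2+\sum_j\Var(v_j)$.

\emph{(ii)} If $g\in L^2[0,1]$, $\int g=0$ and $q$ is a weight, then
$\|g\|^2\le\kmax^2\Var(g/q)$.
\end{lemma}

\subsection{Smoothness classes}

The following classes are those of \citet{fgl2026}. Fix $\beta,R,\gamma,L>0$ and put
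$s\coloneqq\lfloor\gamma\rfloor$.

\begin{definition}[Signal class]
For $p$ satisfying Assumption~\ref{ass:bounded}, $\Fp$ consists of the functions
$f(\bx)=\sum_jf_j(x_j)$ such that, for every $j$,
\[
  g_j\coloneqq p_jf_j=\sum_{m\ge1}\theta_{jm}\phi_m
  \qquad\text{with}\qquad\sum_{m\ge1}m^{2\beta}\theta_{jm}^2\le R^2 .
\]
\end{definition}

In particular $\int p_jf_j=0$ and $\|f_j\|\le R/\kmin$.

\begin{definition}[Coupled class]
Let $\kmin<1<\kmax$. The class $\Cc$ consists of the pairs $(p,f)$ such that $p$
satisfies Assumption~\ref{ass:bounded}, $f\in\Fp$, and every $p_j$ belongs to
$C^s([0,1])$ with
\begin{equation}\label{eq:holder}
  |p_j^{(s)}(x)-p_j^{(s)}(y)|\le L|x-y|^{\gamma-s}\qquad(x\ne y).
\end{equation}
\end{definition}

One may also require $p$ to be continuous. Our upper bounds do not use this, and the
densities in our lower bounds for $\Cc$ are smooth. The minimax risk is
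\[
  \Risk\coloneqq\inf_{\widehat f}\sup_{(p,f)\in\Cc}\E_{p,f}\|\widehat f-f\|_P^2,
\]
where estimators may use the class parameters. For a fixed and known $p$, the risk
$\mathfrak M(n,d,\Fp)$ is defined in the same way, with the supremum over $f\in\Fp$.

\section{Known density regime}\label{sec:known}

In this section $p$ is any density satisfying Assumption~\ref{ass:bounded}, and
$f\in\Fp$.

\subsection{Minimax upper bound}

We build the estimator from arbitrary deterministic weights $q=(q_1,\dots,q_d)$,
which stand in for the marginals. Their quality is measured by
\[
  \mathcal E(q)\coloneqq\sum_{j=1}^d\|(q_j-p_j)f_j\|^2 .
\]
Let $V_0\coloneqq\{0\}$ and, for $M\ge1$,
\[
  V_M\coloneqq\Bigl\{\bx\mapsto c+\sum_{j=1}^d\frac{T_j(x_j)}{q_j(x_j)}\;:\;
     c\in\mathbb R,\ T_j\in\operatorname{span}(\phi_1,\dots,\phi_M)\Bigr\}.
\]
Let $\Pi_M$ be the Lebesgue-orthogonal projection onto $V_M$, and put
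$B\coloneqq9\kmax^2/\kmin^2$.

\begin{lemma}\label{lem:space}
For every integer $M\ge0$:

\emph{(i)} $v(\bx)^2\le BdM\|v\|^2$ for all $v\in V_M$ and $\bx\in[0,1]^d$;

\emph{(ii)} $\|f-\Pi_Mf\|^2\lesssim d\,(M+1)^{-2\beta}+\mathcal E(q)$.
\end{lemma}

Given an orthonormal basis $(\chi_l)$ of $V_M$, set
$k_{M,\bx}\coloneqq\sum_l\chi_l(\bx)\chi_l$, with $k_{0,\bx}=0$. Then
$\langle v,k_{M,\bx}\rangle=(\Pi_Mv)(\bx)$ for every square-integrable $v$. Define
step sizes and truncation levels by
\begin{equation}\label{eq:schedule}
  A\coloneqq2\beta+1,\qquad
  \eta_t\coloneqq\frac{2A}{\kmin t},\qquad
  M_t\coloneqq\Bigl\lfloor\min\Bigl\{t^{1/A},\frac1{2Bd\,\eta_t}\Bigr\}\Bigr\rfloor .
\end{equation}
Starting from $F_0=0$, go through the data once:
\begin{equation}\label{eq:sgd}
  F_t\coloneqq F_{t-1}+\eta_t\bigl(Y_t-F_{t-1}(\bX_t)\bigr)\,k_{M_t,\bX_t},
  \qquad t=1,\dots,n .
\end{equation}
Besides the data, this uses only $q$, $\beta$, $\kmin$ and $\kmax$.

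\begin{theorem}\label{thm:weights}
For all $n,d\ge1$ and all weights $q$,
\[
  \E_{p,f}\|F_n-f\|^2\lesssim d\,r_\beta+d\,(d/n)^{2\beta}+\mathcal E(q).
\]
In particular, $\mathfrak M(n,d,\Fp)\lesssim d\,r_\beta$ whenever $d\,r_\beta\le1$.
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:weights}.

\subsection{Minimax lower bound}

The usual hypercube of Fourier coefficients gives the matching bound
(Appendix~\ref{app:known-lower}).

\begin{theorem}\label{thm:known-lower}
For all $n,d\ge1$, $\mathfrak M(n,d,\Fp)\gtrsim d\,r_\beta$.
\end{theorem}

\section{Unknown density regime}\label{sec:unknown}

\subsection{Minimax upper bound}

\paragraph{Construction of the estimator.}
It remains to choose the weights from the data. We use a standard one-sided kernel
estimator. By Riesz representation, there is a polynomial $W$ such that
$\int_0^1WQ=Q(0)$ for every polynomial $Q$ of degree at most $s$. Set $W=0$ outside
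$[0,1]$. For $n\ge2$, let $n_0\coloneqq\lfloor n/2\rfloor$ and
$h\coloneqq\frac12n^{-1/(2\gamma+1)}$. Put $h_x\coloneqq h$ if $x\le1/2$ and
$h_x\coloneqq-h$ otherwise, and define
\[
  \widetilde p_j(x)\coloneqq\frac1{n_0h}\sum_{i=1}^{n_0}
     W\Bigl(\frac{X_{ij}-x}{h_x}\Bigr).
\]
Let $\widehat p_j(x)$ be the point of $[\kmin,\kmax]$ nearest to
$\widetilde p_j(x)$. The estimator $\widehat f$ is the last iterate of
\eqref{eq:sgd}, run on the other $n-n_0$ observations with $q_j=\widehat p_j$.

\begin{theorem}\label{thm:upper}
If $n\ge2$ and $d\,r_\beta\le1$, then
\[
  \Risk\le\sup_{(p,f)\in\Cc}\E_{p,f}\|\widehat f-f\|_P^2
  \lesssim d\,r_\beta+d\,r_\gamma .
\]
\end{theorem}

No bound on $d\,r_\gamma$ is assumed, so the whole range of \eqref{eq:U} is covered.

\paragraph{Recovering the components.}
By construction $\widehat f(\bx)=\widehat c+\sum_j\widehat f_j(x_j)$, where
$\widehat p_j\widehat f_j$ is a mean-zero trigonometric polynomial. This
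decomposition is unique by Lemma~\ref{lem:var}.

\begin{theorem}\label{thm:components}
If $n\ge2$ and $d\,r_\beta\le1$, then
\[
  \sup_{(p,f)\in\Cc}\sum_{j=1}^d\E_{p,f}\|\widehat f_j-f_j\|_P^2
  \lesssim d\,r_\beta+d\,r_\gamma .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\subsection{Minimax lower bound}

\paragraph{Smooth regime.}
The class $\Cc$ contains every pair $(1,f)$ with $f\in\mathcal F_{\beta,R}(1)$.
Applying Theorem~\ref{thm:known-lower} to $p\equiv1$, with both density bounds equal
to one, proves the following.

\begin{theorem}\label{thm:smooth}
For all $n,d\ge1$, $\Risk\gtrsim d\,r_\beta$, with a constant depending only on
$\beta,R,\sigma$.
\end{theorem}

\paragraph{Rough regime.}
Here we must perturb all $d$ marginals by functions $u_j$ of height about
$\sqrt{r_\gamma}$, while keeping the joint density between $\kmin$ and $\kmax$. The
obvious choices $\prod_j(1+u_j)$ and $1+\sum_ju_j$ need $\sum_j\|u_j\|_\infty$ to be
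bounded, whereas $d\,r_\gamma\le1$ bounds only $\sum_j\|u_j\|_\infty^2$. An imaginary
perturbation solves this, because $|1+\mathrm iu|^2=1+u^2$ has no linear term.

\begin{lemma}[Salem--Zygmund product]\label{lem:product}
Let $0<\varepsilon\le1/2$, and let $u_1,\dots,u_d$ be continuous real functions on
$[0,1]$ with $\int u_j=0$ and $\sum_j\|u_j\|_\infty^2\le1$. Then
\begin{equation}\label{eq:product}
  p(\bx)\coloneqq1+\varepsilon\Imag\prod_{j=1}^d\bigl(1+\mathrm i\,u_j(x_j)\bigr)
\end{equation}
is a density with $|p-1|\le2\varepsilon$ and marginals $p_j=1+\varepsilon u_j$.
Replacing a single $u_j$ by $u_j'$ changes $p(\bx)$ by at most
$2\varepsilon|u_j(x_j)-u_j'(x_j)|$.
\end{lemma}

We take each $u_j$ to be a signed sum of bumps in $[0,1/8]$, and set
$f_j=R\phi_1/p_j$. This gives the next theorem, proved with the lemma in
Appendix~\ref{app:rough}.

\begin{theorem}\label{thm:rough}
For all $n,d\ge1$, $\Risk\gtrsim\min\{d\,r_\gamma,1\}$.
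\end{theorem}

Together, Theorems~\ref{thm:upper}, \ref{thm:smooth} and~\ref{thm:rough} show that,
for $n\ge2$ and $\alpha=\min\{\beta,\gamma\}$,
\[
  \boxed{\ \Risk\asymp d\,n^{-\frac{2\alpha}{2\alpha+1}}
  \qquad\text{whenever}\qquad d\le n^{\frac{2\alpha}{2\alpha+1}}.\ }
\]

\begin{remark}[The minimum with $1$ is necessary]\label{rem:saturation}
Let $u(\bx)=\sum_j(p_j(x_j)-1)$. Then
$\|u\|^2=\sum_j\|p_j-1\|^2=\langle u,p\rangle$, so
$\sum_j\|p_j-1\|^2\le\|p\|^2\le\kmax$. If $\beta>1/2$, then
$\|g_j\|_\infty^2\le2R^2\sum_mm^{-2\beta}\lesssim1$, and the weights $q_j\equiv1$
have $\mathcal E(q)\lesssim1$. Theorem~\ref{thm:weights} then bounds the risk by a
constant when $d\,r_\beta\le1$. Hence, for $\beta>1/2$,
$\Risk\asymp d\,r_\beta+\min\{d\,r_\gamma,1\}$ in the whole range of
Theorem~\ref{thm:upper}.
\end{remark}

\section{Discussion}

\paragraph{Conclusion.}
The rates of \citet{fgl2026} follow from a scalar recursion and an explicit product
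formula. Dependence between the covariates enters the upper bound only through the
norm comparison \eqref{eq:equiv}. The noise enters it only through its mean and
variance, so Gaussianity is needed for the lower bounds alone.

\paragraph{Limitations \& future work.}
Like the original theorem, our results need joint density bounds that are uniform in
$d$, and the estimator uses $\beta,\gamma,\kmin,\kmax$. When $\gamma<\beta\le1/2$ and
$d\,r_\gamma\to\infty$, the upper and lower bounds do not match, either here or in
\citet{fgl2026}. Remark~\ref{rem:saturation} does not apply there because the
components may be unbounded, and we leave the exact rate in that range open.

\appendix

\section{Technical lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
(i) The constant $\int v$ and the functions $v_j(x_j)-\int v_j$ sum to $v$, and they
are orthogonal by Fubini's theorem.

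(ii) Since $\int g=0$, we have
$\|g\|^2/\kmax\le\langle g,g/q\rangle=\langle g,\,g/q-\int g/q\rangle
\le\|g\|\Var(g/q)^{1/2}$.
\end{proof}

We quote Assouad's lemma in the following form \citep[Theorem 2.12]{tsybakov2009}.
Let $Q_\omega$, $\omega\in\{-1,1\}^N$, be probability measures such that
$\KL(Q_\omega\|Q_{\omega'})\le K$ whenever $\rho(\omega,\omega')=1$. Then every
estimator $\widehat\omega$ with values in $\{-1,1\}^N$ satisfies
\begin{equation}\label{eq:assouad}
  \max_\omega\E_\omega\,\rho(\widehat\omega,\omega)\ge\tfrac14Ne^{-K}.
\end{equation}
Both lower bounds use it through one standard consequence.

\begin{lemma}\label{lem:cube}
Let $(p_\omega,f_\omega)$, $\omega\in\{-1,1\}^N$, be pairs in which $p_\omega$
satisfies Assumption~\ref{ass:bounded} and $f_\omega$ is square-integrable. Suppose
that
\begin{align}
  \|f_\omega-f_{\omega'}\|^2&\gtrsim\rho(\omega,\omega')/n
     &&\text{for all }\omega,\omega',\label{eq:far}\\
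  \|p_\omega-p_{\omega'}\|^2+\|f_\omega-f_{\omega'}\|^2&\lesssim1/n
     &&\text{whenever }\rho(\omega,\omega')=1.\label{eq:near}
\end{align}
Then every estimator satisfies
$\max_\omega\E_\omega\|\widehat f-f_\omega\|_{P_\omega}^2\gtrsim N/n$.
\end{lemma}

\begin{proof}
Let $Q_\omega$ be the law of the sample. The inequality $\log z\le z-1$ gives
$\int p\log(p/p')\le\int(p-p')^2/p'$ for positive densities $p,p'$. For neighbouring
vertices, \eqref{eq:equiv} and \eqref{eq:near} therefore give
\[
  \KL(Q_\omega\|Q_{\omega'})
  =n\int p_\omega\log\frac{p_\omega}{p_{\omega'}}
   +\frac n{2\sigma^2}\|f_\omega-f_{\omega'}\|_{P_\omega}^2\lesssim1 .
\]
Let $\widehat\omega$ minimise $\omega\mapsto\|\widehat f-f_\omega\|$. The triangle
inequality gives $\|f_{\widehat\omega}-f_\omega\|\le2\|\widehat f-f_\omega\|$. By
\eqref{eq:equiv} and \eqref{eq:far},
$\|\widehat f-f_\omega\|_{P_\omega}^2\gtrsim\rho(\widehat\omega,\omega)/n$. Now apply
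\eqref{eq:assouad}.
\end{proof}

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

\subsection{Proof of Lemma~\ref{lem:space}}

(i) The case $M=0$ is trivial. For $M\ge1$, write
$v(\bx)=\int v+\sum_jv_j(x_j)$ with $v_j=T_j/q_j-\int T_j/q_j$. Since
$\|T_j\|_\infty^2\le2M\|T_j\|^2$, Lemma~\ref{lem:var}(ii) gives
\[
  v_j(x_j)^2\le\frac{8M}{\kmin^2}\|T_j\|^2\le\frac{8M\kmax^2}{\kmin^2}\Var(v_j).
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:var}(i),
$v(\bx)^2\le(1+8dM\kmax^2/\kmin^2)\|v\|^2\le BdM\|v\|^2$.

(ii) Since $f$ has mean zero under $P$, we have $\|f\|_P\le\|f-\int f\|_P$. By
\eqref{eq:equiv} and Lemma~\ref{lem:var}(i),
$\|f\|^2\lesssim\sum_j\Var(f_j)\lesssim d$. This is the case $M=0$.

For $M\ge1$, let $T_j=\sum_{m\le M}\theta_{jm}\phi_m$, so that
$\|g_j-T_j\|\le R(M+1)^{-\beta}$, and put
\[
  w_j\coloneqq f_j-\frac{T_j}{q_j}=\frac{(g_j-T_j)+(q_j-p_j)f_j}{q_j}.
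\]
Take $v=c+\sum_jT_j/q_j\in V_M$, with $c$ chosen so that $\int(f-v)=0$. By
Lemma~\ref{lem:var}(i),
\[
  \|f-\Pi_Mf\|^2\le\|f-v\|^2=\sum_j\Var(w_j)\le\sum_j\|w_j\|^2
  \lesssim d\,(M+1)^{-2\beta}+\mathcal E(q).
\]
This proves the lemma. \qed

\subsection{The recursion}

Put $e_t\coloneqq\E\|F_t-f\|^2$ and
\[
  \Lambda_t\coloneqq d\,t^{-2\beta/A}+d\,(d/t)^{2\beta}+\mathcal E(q).
\]
We must show that $e_n\lesssim\Lambda_n$. Fix $t\ge1$, and abbreviate
$\Pi=\Pi_{M_t}$, $k=k_{M_t,\bX_t}$ and $\Delta=F_{t-1}-f$. By \eqref{eq:sgd},
\[
  F_t-f=\Delta+\eta_t\bigl(\xi_t-\Delta(\bX_t)\bigr)k .
\]
We have $\langle\Delta,k\rangle=(\Pi\Delta)(\bX_t)$. Also
$\|k\|^2=k(\bX_t)\le\sqrt{BdM_t}\,\|k\|$ by Lemma~\ref{lem:space}(i), so
$\|k\|^2\le BdM_t$. Expand the square, and let $\E_t$ denote expectation given the
first $t-1$ observations:
\begin{equation}\label{eq:square}
  \E_t\|F_t-f\|^2\le\|\Delta\|^2-2\eta_t\langle\Delta,\Pi\Delta\rangle_P
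     +\eta_t^2BdM_t\bigl(\|\Delta\|_P^2+\sigma^2\bigr).
\end{equation}
The sequence $(M_t)$ is nondecreasing, so $F_{t-1}\in V_{M_t}$ and
$\Delta-\Pi\Delta=\Pi f-f$. Hence
\[
  2\langle\Delta,\Pi\Delta\rangle_P
  =\|\Delta\|_P^2+\|\Pi\Delta\|_P^2-\|\Delta-\Pi\Delta\|_P^2
  \ge\|\Delta\|_P^2-\|f-\Pi f\|_P^2 .
\]
Since $\eta_tBdM_t\le1/2$ by \eqref{eq:schedule}, inequality \eqref{eq:square} yields
\[
  \E_t\|F_t-f\|^2\le\|\Delta\|^2-\frac{\eta_t}2\|\Delta\|_P^2
     +\eta_t\Bigl[\|f-\Pi f\|_P^2+\sigma^2\eta_tBdM_t\Bigr].
\]
By \eqref{eq:equiv}, $\frac{\eta_t}2\|\Delta\|_P^2\ge\frac At\|\Delta\|^2$. By
\eqref{eq:schedule},
\[
  (M_t+1)^{-2\beta}\lesssim t^{-2\beta/A}+(d/t)^{2\beta}
  \qquad\text{and}\qquad \eta_tM_t\lesssim t^{-2\beta/A},
\]
so Lemma~\ref{lem:space}(ii) shows that the bracket is $\lesssim\Lambda_t$. Taking
expectations, we obtain a constant $C$ such that
\[
  e_t\le\Bigl(1-\frac At\Bigr)e_{t-1}+\frac{C\Lambda_t}t\qquad(t\ge1).
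\]
Bernoulli's inequality gives $1-A/t\le(1-1/t)^A$. Multiplying by $t^A$, we get
\[
  t^Ae_t\le(t-1)^Ae_{t-1}+C\,t^{2\beta}\Lambda_t .
\]
Sum over $t=1,\dots,n$. Since $t^{2\beta}\Lambda_t$ is nondecreasing in $t$, we find
$n^Ae_n\le Cn^{2\beta+1}\Lambda_n$, that is, $e_n\le C\Lambda_n$.

For the last assertion of the theorem, take $q_j=p_j$, so that $\mathcal E(q)=0$.
Then use \eqref{eq:equiv} and
\begin{equation}\label{eq:absorb}
  (d/n)^{2\beta}=(d\,r_\beta)^{2\beta}\,r_\beta\le r_\beta
  \qquad\text{when } d\,r_\beta\le1 .
\end{equation}
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:known-lower}}\label{app:known-lower}

Let $M=\lceil n^{1/(2\beta+1)}\rceil$ and $\delta=RM^{-\beta-1/2}$, so that
$\delta^2\asymp1/n$. For $\omega\in\{-1,1\}^{d\times M}$, set $p_\omega=p$ and
\[
  f_\omega(\bx)=\delta\sum_{j=1}^d\sum_{m=1}^M\omega_{jm}\frac{\phi_m(x_j)}{p_j(x_j)} .
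\]
These functions lie in $\Fp$, because $\delta^2\sum_{m\le M}m^{2\beta}\le R^2$. The
two parts of Lemma~\ref{lem:var} give
$\|f_\omega-f_{\omega'}\|^2\ge4\delta^2\rho(\omega,\omega')/\kmax^2$. For
neighbouring vertices, $\|f_\omega-f_{\omega'}\|^2\le4\delta^2/\kmin^2$. By
Lemma~\ref{lem:cube}, the minimax risk is $\gtrsim dM/n\ge d\,r_\beta$. \qed

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:components}}
\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $j$ and $x\in[0,1]$. Since $h\le1/2$, the point $x+h_xz$ lies in $[0,1]$ for all
$z\in[0,1]$, and
\[
  \E\,\widetilde p_j(x)=\int_0^1W(z)\,p_j(x+h_xz)\,dz .
\]
By Taylor's formula and \eqref{eq:holder}, $p_j(x+h_xz)$ differs by at most
$Lh^\gamma$ from a polynomial $Q(z)$ of degree at most $s$ with $Q(0)=p_j(x)$. The
bias of $\widetilde p_j(x)$ is therefore at most $Lh^\gamma\int|W|$ in absolute
value. Its variance is at most $\kmax\|W\|^2/(n_0h)$. Clipping cannot increase the
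error, because $p_j(x)\in[\kmin,\kmax]$. Thus
$\E(\widehat p_j(x)-p_j(x))^2\lesssim r_\gamma$, uniformly in $x$ and $j$. By
Tonelli's theorem,
\begin{equation}\label{eq:EE}
  \E\,\mathcal E(\widehat p)
  =\sum_{j=1}^d\int_0^1f_j(x)^2\,\E\bigl(\widehat p_j(x)-p_j(x)\bigr)^2dx
  \lesssim d\,r_\gamma .
\end{equation}
Given the first $n_0$ observations, the $\widehat p_j$ are deterministic weights.
Apply Theorem~\ref{thm:weights} conditionally to the remaining $n-n_0\ge n/2$
observations, and take expectations:
\[
  \E\|\widehat f-f\|^2\lesssim d\,r_\beta+d\,(d/n)^{2\beta}+d\,r_\gamma .
\]
The theorem follows from \eqref{eq:absorb} and \eqref{eq:equiv}. \qed

\subsection{Proof of Theorem~\ref{thm:components}}

Put $D_j=\widehat f_j-f_j$ and $\mu_j=\int D_j$. Lemma~\ref{lem:var}(i) gives
$\sum_j\Var(D_j)\le\|\widehat f-f\|^2$, so only the means $\mu_j$ remain to be
bounded. Since $\int\widehat p_j\widehat f_j=0=\int p_jf_j$,
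\[
  \mu_j\int\widehat p_j=\int(p_j-\widehat p_j)f_j-\int\widehat p_j\,(D_j-\mu_j).
\]
Hence $\kmin|\mu_j|\le\|(\widehat p_j-p_j)f_j\|+\kmax\Var(D_j)^{1/2}$, and
\[
  \sum_j\|D_j\|^2=\sum_j\bigl(\mu_j^2+\Var(D_j)\bigr)
  \lesssim\mathcal E(\widehat p)+\|\widehat f-f\|^2 .
\]
Take expectations, and use \eqref{eq:EE}, Theorem~\ref{thm:upper} and
\eqref{eq:equiv}. \qed

\section{Proof of Theorem~\ref{thm:rough}}\label{app:rough}

\subsection{Proof of Lemma~\ref{lem:product}}

Any product of some of the factors in \eqref{eq:product} has modulus at most
$\prod_j(1+\|u_j\|_\infty^2)^{1/2}\le\sqrt e<2$. This gives
$|p-1|\le2\varepsilon\le1$. It also gives the last claim, since the product is affine
in each $u_j$. Each factor integrates to $1$ in its own variable. Integrating out all
variables except $x_j$ therefore leaves
$1+\varepsilon\Imag(1+\mathrm iu_j)=1+\varepsilon u_j$, which integrates to $1$. \qed

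\subsection{Construction of the alternatives}

Set
\[
  J=\lceil n^{1/(2\gamma+1)}\rceil,\qquad h=\frac1{8J},\qquad
  d'=\min\{d,\lfloor1/r_\gamma\rfloor\}.
\]
Then $h^{2\gamma+1}\asymp1/n$ and $d'h^{2\gamma}\le d'r_\gamma\le1$. Fix a nonzero
$b\in C^\infty(\mathbb R)$ supported in $(0,1)$, with $\int b=0$ and $|b|\le1$. For
$\omega\in\{-1,1\}^{d'\times J}$, define
\[
  u_{\omega,j}(x)=h^\gamma\sum_{l=1}^J\omega_{jl}\,b(x/h-l+1)\quad(j\le d'),
  \qquad u_{\omega,j}=0\quad(j>d').
\]
The bumps have disjoint supports in $[0,1/8]$, so
$\sum_j\|u_{\omega,j}\|_\infty^2\le d'h^{2\gamma}\le1$. Bounding the derivatives of
orders $s$ and $s+1$ gives, for $x\ne y$,
\[
  |u_{\omega,j}^{(s)}(x)-u_{\omega,j}^{(s)}(y)|
  \le C_b\,h^{\gamma-s}\min\{1,|x-y|/h\}\le C_b|x-y|^{\gamma-s},
\]
where $C_b=2\|b^{(s)}\|_\infty+\|b^{(s+1)}\|_\infty$. Take
\[
  \varepsilon=\min\Bigl\{\frac{1-\kmin}2,\ \frac{\kmax-1}2,\ \frac L{C_b}\Bigr\},
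\]
and let $p_\omega$ be the density \eqref{eq:product} built from the $u_{\omega,j}$.
By Lemma~\ref{lem:product}, it satisfies Assumption~\ref{ass:bounded}, and its
marginals $p_{\omega,j}=1+\varepsilon u_{\omega,j}$ satisfy \eqref{eq:holder}.
Finally, put
\[
  f_\omega(\bx)=\sum_{j=1}^d\frac{R\,\phi_1(x_j)}{p_{\omega,j}(x_j)} .
\]
Every weighted component equals $R\phi_1$, so $(p_\omega,f_\omega)\in\Cc$ for every
$\beta>0$.

\subsection{Application of Assouad's lemma}

For any two vertices, disjointness of the bumps gives
\begin{equation}\label{eq:bumps}
  \sum_j\|u_{\omega,j}-u_{\omega',j}\|^2
  =4\|b\|^2h^{2\gamma+1}\rho(\omega,\omega')\asymp\frac{\rho(\omega,\omega')}n .
\end{equation}
Moreover $(f_\omega-f_{\omega'})(\bx)=\sum_jw_j(x_j)$, where
\[
  w_j=\frac{\varepsilon R\,\phi_1}{p_{\omega,j}\,p_{\omega',j}}\,
      (u_{\omega',j}-u_{\omega,j}).
\]
On $[0,1/8]$ we have $1\le\phi_1\le\sqrt2$, so
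$|w_j|\asymp|u_{\omega,j}-u_{\omega',j}|$ pointwise. As $w_j$ vanishes outside
$[0,1/8]$, the Cauchy--Schwarz inequality gives $(\int w_j)^2\le\|w_j\|^2/8$. By
Lemma~\ref{lem:var}(i) and \eqref{eq:bumps},
\[
  \|f_\omega-f_{\omega'}\|^2\ge\sum_j\Var(w_j)\ge\frac78\sum_j\|w_j\|^2
  \gtrsim\frac{\rho(\omega,\omega')}n ,
\]
which is \eqref{eq:far}.

If $\rho(\omega,\omega')=1$, the perturbations differ in only one coordinate $j$.
Then $|f_\omega-f_{\omega'}|$ and, by Lemma~\ref{lem:product},
$|p_\omega-p_{\omega'}|$ are both
$\lesssim|u_{\omega,j}(x_j)-u_{\omega',j}(x_j)|$ at every point $\bx$. So
\eqref{eq:bumps} gives \eqref{eq:near}.

Lemma~\ref{lem:cube}, with $N=d'J$, now yields
\[
  \Risk\gtrsim\frac{d'J}n\ge d'r_\gamma\ge\frac12\min\{d\,r_\gamma,1\},
\]
where the last step uses $\lfloor z\rfloor\ge z/2$ for $z\ge1$. \qed

\end{document}
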